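# Closing the Variational Gap in Singular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a singular model with $d$ parameters, the Bayes free energy grows like $\lambda\log n$, where the learning coefficient $\lambda$ can be much smaller than $d/2$. Variational approximations may pay a larger coefficient, and the known general remedy requires a resolution of singularities of the model. We prove that triangular polynomial flows of degree $D$ achieve a coefficient of at most $\lambda+(d/2-\lambda)/(D+1)$ in every realizable analytic model. In particular, Gaussian variational inference always recovers at least half of the difference between $d/2$ and $\lambda$. The factor $1/(D+1)$ is the best possible for every $D$. With degree $\lceil\log n\rceil$, the variational free energy matches the Bayes free energy up to $O_p(1)$, including its $\log\log n$ term.

**Keywords:** variational inference, singular learning theory, normalizing flows, free energy.

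## 1. Introduction

Variational inference is widely used to approximate posteriors and marginal likelihoods in neural networks, mixtures and matrix factorizations. These models are singular. Many parameters describe the same distribution, and the posterior concentrates near a set that can be curved and can intersect itself.

Classical theory assigns a model with $d$ parameters the complexity $\frac d2\log n$. Watanabe (2009) shows that for a singular model the correct value is
$$\lambda\log n-(m-1)\log\log n,$$
where $\lambda\le d/2$ is the real log canonical threshold and $m$ is its multiplicity. A variational method benefits from this reduction only if its family can follow the shape of the posterior.

Variational free energies have been studied one model at a time, including Gaussian mixtures (Watanabe and Watanabe, 2006), linear networks (Nakajima and Watanabe, 2007) and non-negative matrix factorization (Hayashi, 2018). In these examples the variational coefficient can exceed $\lambda$.

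A second group of results applies to general models. Bhattacharya et al. (2020) prove that mean-field inference recovers the term $\lambda\log n$ when the model is already in normal-crossing form. Zhang and Yang (2023) ask whether this term can be recovered away from that form. Wei and Lau (2023) push a mean-field family through the resolution map of the model. Since this map is rarely known, they train a normalizing flow in its place. To our knowledge, no explicit model-independent family has been shown to attain the Bayes asymptotics. This leaves the following question:

*How rich must a variational family be to recover the free energy of every singular model?*

We answer it for the triangular polynomial flows of El Moselhy and Marzouk (2012). Flows of degree $D$ achieve the coefficient
$$\lambda_D:=\lambda+\frac{d/2-\lambda}{D+1}\tag{1}$$
or better, whatever the singularities are. For every $D$ there is a model on which no polynomial map of that degree improves on (1). Degree $\lceil\log n\rceil$ recovers both terms of Watanabe's formula. Resolution of singularities enters only in the proofs.

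## 2. Straight Flows vs. Bent Flows - A Toy Example

Suppose the data are standard normal and the model is $N(a^2+b^2-1,\,1)$. Write $\delta=n^{-1/2}$. The posterior lives on an annulus of width $\delta$ around the unit circle. A distribution spread evenly over a part of the annulus with area $V$ has free energy about $-\log V$. The whole annulus gives $\lambda=1/2$, while a disc of radius $\delta$ gives $d/2=1$.

A thin ellipse tangent to the circle stays in the annulus for a length $\sqrt\delta$. Its area is $\delta^{3/2}$, so a Gaussian achieves the coefficient $3/4$. If we bend the ellipse along the degree-$D$ Taylor polynomial of the circle, it stays inside for a length of at least $\delta^{1/(D+1)}$. This gives (1).

In a general model the posterior has many different widths, and its curvature may diverge with $n$. We show that the same tradeoff still holds. Section 3 reviews free energies, and Section 4 states the assumptions and the main geometric lemma. Section 5 gives the upper bounds and Section 6 the lower bounds. Section 7 presents two consequences. The proofs are in the appendix.

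## 3. Free Energy Theory

Let $X_1,\dots,X_n$ be independent with density $p_0$. Consider a model $\{p_\theta:\theta\in\Theta\subset\mathbb R^d\}$ with prior $\pi$, and put $K(\theta)=KL(p_0\|p_\theta)$.

### 3.1 Bayes Free Energy

The normalized Bayes free energy is
$$\mathcal F_n^*=-\log\int\prod_{i=1}^n\frac{p_\theta(X_i)}{p_0(X_i)}\,d\pi(\theta).$$
Under the fundamental conditions of Watanabe (2009, Chapter 6), which require analyticity and integrability of the log-likelihood ratio,
$$\mathcal F_n^*=\lambda\log n-(m-1)\log\log n+O_p(1).\tag{2}$$
We use (2) only when we compare our bounds with $\mathcal F_n^*$.

### 3.2 Variational Free Energy

For a distribution $q$ on $\Theta$ and a family $\mathcal Q$, define
$$\mathcal F_n(q)=\mathbb E_{\theta\sim q}\sum_{i=1}^n\log\frac{p_0(X_i)}{p_\theta(X_i)}+KL(q\|\pi),\qquad \mathcal F_n(\mathcal Q)=\inf_{q\in\mathcal Q}\mathcal F_n(q).$$
Up to a term that does not depend on the model or on $q$, this is the negative evidence lower bound (ELBO). The *variational gap* $\mathcal F_n(\mathcal Q)-\mathcal F_n^*$ is the infimum over $q\in\mathcal Q$ of the KL divergence from $q$ to the posterior.

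Let the base variable $z$ be either uniform on $[-1,1]^d$ or standard Gaussian.

**Definition 1 (Triangular Flows).** A triangular flow of degree $D$ is a polynomial map $P:\mathbb R^d\to\mathbb R^d$ of degree at most $D$ such that, for some ordering of the parameters, $P_j$ depends only on $z_1,\dots,z_j$ and $\partial_jP_j>0$ on the support of $z$. It is *additive* if every $\partial_jP_j$ is constant. The family $\mathcal T_D$ consists of the laws of $P(z)$ conditioned on $P(z)\in\Theta$, over all such flows with $\Pr(P(z)\in\Theta)\ge1/2$.

With a Gaussian base, $\mathcal T_1$ consists of full-covariance Gaussians truncated to $\Theta$. With a uniform base, all the flows we construct map into $\Theta$, so no conditioning is needed.

## 4. Analyticity Assumptions

### 4.1 Assumptions on the Model

**Definition 2 (Analytic Model).** A model is analytic if the following hold.

- $\Theta$ is compact and convex, has nonempty interior, and is defined by finitely many analytic inequalities.
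- The prior density is smooth and positive on $\Theta$.
- $K$ is real analytic near $\Theta$, has a zero in $\Theta$, and is not identically zero.
- $\sqrt K$ is Lipschitz on $\Theta$.

The last condition is automatic if $K\ge0$ on a neighborhood of $\Theta$, since then $\|\nabla K\|^2\le CK$ on $\Theta$.

Throughout, $n$ is sufficiently large and $\delta=n^{-1/2}$. The positive constants $c,C$ may depend on the model. They do not depend on $n$, nor on $D$ unless we say so.

We use the following form of resolution of singularities (Hironaka, 1964; Watanabe, 2009, Chapters 2, 6 and 7).

**Theorem 3 (Resolution).** *For an analytic model there are $\lambda>0$ and $m\in\{1,\dots,d\}$ such that $\pi(K\le\epsilon)\asymp\epsilon^\lambda\log^{m-1}(1/\epsilon)$ as $\epsilon\to0$. There is also a real analytic map $g$, defined near $0\in\mathbb R^d$ and sending points with nonnegative coordinates into $\Theta$, such that*
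$$K(g(u))=a(u)\prod_iu_i^{k_i},\qquad \det g'(u)=b(u)\prod_iu_i^{h_i}.$$
*Here $a,b$ are analytic and nonvanishing, $k_i,h_i$ are nonnegative integers, and $h_i+1=\lambda k_i$ for $i\le m$.*

### 4.2 Connecting Free Energy and Volume

A flow has small free energy if it has a large Jacobian and stays close to a sublevel set of $K$.

**Lemma 4.** *Fix $C_1$. Suppose $K\le C_1/n$ on a set $A\subset\Theta$. Let $P$ be a non-random triangular flow of degree $D$ with $\det P'\ge V$ on the support of $z$ and $\mathbb E\,\mathrm{dist}(P(z),A)^2\le C_1/n$. Then*
$$\mathcal F_n(\mathcal T_D)\le-\log V+W_n,\qquad \mathbb E|W_n|\le C.$$
*The bound is attained by contracting $P$ toward a fixed point by a factor $1-O(\delta)$. If the distance bound holds for every $z$ in the support, the contracted flow maps the support into $\{\theta\in\Theta:K\le C/n\}$.*

### 4.3 Triangular Charts

The map $g$ need not be triangular, and its Jacobian degenerates where the posterior concentrates. The next lemma produces triangular charts with estimates that are uniform in $n$. Related coordinate changes, built from fractional power series, are used by Collins et al. (2013) to compute volumes of sublevel sets.

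Let $\Delta$ be the closed unit polydisc in $\mathbb C^d$. We call $\Psi$ a *chart* if it is holomorphic near $\Delta$, is bounded by $C$ on $\Delta$, and maps $[-1,1]^d$ into
$$A_n=\{\theta\in\Theta:K(\theta)\le C/n\}.$$

**Lemma 5.** *Every analytic model has the following charts.*

*(a) There is a chart $\Psi$ such that $\Psi_j$ depends only on $y_1,\dots,y_j$, and $|\det\Psi'|\ge cn^{-\lambda}(\log n)^{m-1}$ on $[-1,1]^d$.*

*(b) For some ordering of the parameters, there are real numbers $s_1,\dots,s_d$ and a chart*
$$\Psi(y)=\theta_0+\sum_{j=1}^dG_j(y_1,\dots,y_j)$$
*with the following properties. The map $G_j$ vanishes when $y_j=0$. Its first $j-1$ components are zero, and its $j$-th component is $s_jy_j$. Moreover,*
$$\sup_\Delta\|G_j\|\le C|s_j|,\qquad |s_1|\le C,\qquad |s_{j+1}|\le2|s_j|,\qquad \prod_j|s_j|\ge cn^{-\lambda}.$$

In part (b), the whole map $G_j$, including all its nonlinear terms, is controlled by the single width $|s_j|$. This is why the final rate does not depend on the type of singularity.

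## 5. Polynomial Flows

Wang et al. (2018) choose one perturbation width per coordinate by balancing a Taylor bound on the loss against the log-volume of a box. We apply this kind of balance in the chart of Lemma 5. Replacing a chart by its Taylor polynomial on a small box is a device of Yomdin (1987).

### 5.1 Fixed Degree

Restrict $y_j$ to a range of size $t_j=(\delta/|s_j|)^{1/(D+1)}$. The degree-$D$ Taylor error of $G_j$ is then of order $|s_j|t_j^{D+1}=\delta$. The remaining volume is
$$\prod_j|s_j|t_j=\delta^{\frac d{D+1}}\Big(\prod_j|s_j|\Big)^{\frac D{D+1}}\ge cn^{-\lambda_D}.\tag{3}$$
This leads to the main theorem.

**Theorem 6.** *For every analytic model, every $D\ge1$ and either base distribution,*
$$\mathcal F_n(\mathcal T_D)\le\Big(\lambda+\frac{d/2-\lambda}{D+1}\Big)\log n+O_p(1).$$
*The bound is attained by an additive flow. For the uniform base the remainder is uniform in $D$. For the Gaussian base it is uniform after adding $\frac d2\log D$.*

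For $D=1$, the theorem says that the coefficient of Gaussian variational inference is at most the midpoint of $\lambda$ and $d/2$.

### 5.2 Logarithmic Degree

The $\log\log n$ term arises because the posterior spreads over about $(\log n)^{m-1}$ different scales. The chart in Lemma 5(a) covers a constant fraction of this volume and is holomorphic on a fixed polydisc. A polynomial of logarithmic degree can therefore replace it.

**Theorem 7.** *For every analytic model, the uniform base and every $D\ge\log n$,*
$$\mathcal F_n(\mathcal T_D)\le\lambda\log n-(m-1)\log\log n+O_p(1).$$
*Any prescribed ordering of the parameters can be used. When (2) holds, the variational gap is $O_p(1)$.*

## 6. On the Optimality of the Rates

The lower bounds use models $p_\theta=N(R(\theta),I)$ with $p_0=N(0,I)$ and a uniform prior, so that $K=\|R\|^2/2$. Let $\mathcal P_D\supset\mathcal T_D$ be defined as in Definition 1, but with arbitrary polynomial maps of degree at most $D$.

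**Theorem 8.** *Fix $D\ge1$ and either base distribution.*

*(a) Let $d=D+1$, $\Theta=[-1,1]^d$ and $R(\theta)=(\theta_j-\theta_1^j)_{j=2}^{d}$. Then $\lambda=D/2$, and*
$$\mathcal F_n(\mathcal P_D)=\lambda_D\log n+O_p(1).$$

*(b) Let $1\le k\le d-1$ and $\Theta=[-2,2]^d$. Write $\theta=(x,w)$ with $x\in\mathbb R^{k+1}$, and let $R(\theta)=(\|x\|^2-1,w)$. Then $\lambda=(d-k)/2$, and*
$$\mathcal F_n(\mathcal P_D)\ge\Big(\lambda+\frac{d/2-\lambda}{2D}\Big)\log n-O_p(1).$$

Part (a) shows that the factor $1/(D+1)$ cannot be improved for any $D$. Part (b) gives one model, for each $d$ and each half-integer $0<\lambda<d/2$, on which the excess in Theorem 6 is exact at $D=1$ and within a factor of two at every $D$.

An additive flow has $O(D^{d-1})$ coefficients. One may ask whether another architecture could achieve the same gap with fewer parameters. At logarithmic precision it cannot.

Let $d\ge2$, and let $\mathcal H$ be the class of real power series $\psi(x)=\sum_\alpha c_\alpha x^\alpha$ in $d-1$ variables with $|c_\alpha|\le2^{-d}4^{-|\alpha|}$. Each $\psi$ defines a model on $[-1,1]^d$ by $R(x,y)=y-\psi(x)$. All these models have $\lambda=1/2$ and $m=1$.

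**Theorem 9.** *Let $N\ge1$, and let $\mathcal Q$ be any set of at most $n^N$ distributions on $[-1,1]^d$. For some $\psi\in\mathcal H$,*
$$\mathcal F_n(\mathcal Q)\ge\frac12\log n+\frac{c\log n}{N^{1/(d-1)}}-C-\xi^2,$$
*where $\xi=n^{-1/2}\sum_iX_i$ is standard normal and the constants depend only on $d$.*

A family with $N$ parameters of $\log_2n$ bits each has this cardinality. Taking $N\asymp D^{d-1}$ gives a gap of order $(\log n)/D$, as in Theorem 6.

## 7. Two Consequences

### 7.1 A Damped Laplace Approximation

For regression, the midpoint coefficient can be reached without optimizing a covariance. Consider $Y=f_\theta(X)+N(0,1)$, where $\theta\mapsto f_\theta$ is twice continuously differentiable into $L^2$ of the input distribution. Let $\mathcal I(\theta)$ be the Fisher information. For $\theta\in\Theta$ define
$$q_\theta(\theta+u)\propto\mathbf 1_\Theta(\theta+u)\exp\Big(-\tfrac12u^T\big(n\,\mathcal I(\theta)+\sqrt n\,I\big)u\Big).$$

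**Corollary 10.** *If this model is analytic, then $\inf_\theta\mathcal F_n(q_\theta)\le(\lambda/2+d/4)\log n+O_p(1)$.*

### 7.2 A Model Selection Criterion

**Corollary 11.** *Consider finitely many models, at least one of which contains $p_0$. Suppose those containing $p_0$ are analytic and satisfy (2), and the others satisfy $\mathcal F_n^*/\log n\to\infty$ in probability. Select the model with the largest ELBO over $\mathcal T_{\lceil\log n\rceil}$ with uniform base. With probability tending to one, the selected model contains $p_0$, has the smallest $\lambda$ among such models, and has the largest $m$ among those with that $\lambda$.*

This follows from Theorem 7 and the inequality $\mathcal F_n(\mathcal T_D)\ge\mathcal F_n^*$. It is the same asymptotic guarantee that (2) gives for the exact marginal likelihood.

## 8. Conclusion

Triangular flows of degree $D$ recover at least a fraction $D/(D+1)$ of the difference between $d/2$ and the learning coefficient, and this fraction is sharp. Logarithmic degree leaves a bounded variational gap. These results concern the global optimum of the ELBO for a fixed realizable model. They do not say that gradient methods find this optimum, and Theorem 9 does not rule out smaller families that are built from the model itself.

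## Appendix A. Proof of Lemma 4

Let $\Theta$ contain a ball with center $\theta^\circ$ and radius $b$. Put
$$\tilde P=(1-\kappa\delta)P+\kappa\delta\,\theta^\circ,\qquad \kappa=\sqrt{2C_1}/b.$$
Suppose $P(z)=\theta+e$ with $\theta\in\Theta$ and $\|e\|\le\kappa\delta b$. Then $\tilde P(z)$ is a convex combination of $\theta$ and a point of the ball, so it lies in $\Theta$. By Markov's inequality this happens with probability at least $1/2$. Under the pointwise distance bound it always happens.

Let $q$ be the law of $\tilde P(z)$ conditioned on $\Theta$. A triangular flow is injective on the support of $z$, so $q$ has density at most $C/V$. Hence $KL(q\|\pi)\le-\log V+C$.

Since $\sqrt K$ is Lipschitz, whenever $\tilde P(z)\in\Theta$ we have
$$\sqrt{K(\tilde P(z))}\le C\big(\delta+\mathrm{dist}(P(z),A)\big).$$
This gives $n\mathbb E_qK\le C$, and also the last assertion of the lemma.

Let $S=\mathbb E_q\sum_i\log(p_0/p_\theta)(X_i)$. Jensen's inequality gives $\mathbb Ee^{-S}\le1$, so the negative part of $S$ has mean at most $1$. Also $\mathbb ES=n\mathbb E_qK$. Therefore $\mathbb E|S|\le n\mathbb E_qK+2\le C$. ∎

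## Appendix B. Proof of Lemma 5

Take $r=m$ for part (a) and $r=1$ for part (b). Extend $g$ holomorphically to a polydisc around $0$. Write $u=(v,w)$ with $v\in\mathbb C^r$, and put $L=\log n$.

**Step 1: logarithmic coordinates.** Choose positive, rationally independent numbers $\omega_1,\dots,\omega_r$ with $\sum_ik_i\omega_i=1$. We choose below a small point $w^0$ with positive coordinates, and then a small $\rho>0$. Neither depends on $n$. For $x\in\Delta$ define $u(x)$ by
$$\begin{aligned}
\log v_i&=-L(\omega_i+\rho x_i/k_i)\qquad(i<r),\\
\log v_r&=-L\Big(\omega_r-\frac\rho{k_r}\sum_{i<r}x_i\Big)+\frac{\rho x_r}{k_r},\\
w&=w^0+\rho(x_{r+1},\dots,x_d).
\end{aligned}$$
On $\Delta$ we have $|v_i|=n^{-\omega_i+O(\rho)}$. So $\phi(x)=g(u(x))$ is holomorphic and bounded there.

By construction $\prod_iv_i^{k_i}=e^{\rho x_r}/n$. Thus $\phi$ maps $[-1,1]^d$ into $A_n$. The map from $(x_1,\dots,x_r)$ to $\log v$ is affine and triangular, so on $[-1,1]^d$,
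$$|\det\phi'|\asymp L^{r-1}\prod_{i\le r}v_i^{h_i+1}=L^{r-1}\Big(\prod_{i\le r}v_i^{k_i}\Big)^\lambda\asymp L^{r-1}n^{-\lambda}.\tag{4}$$

**Step 2: the minors of $\phi'$.** Define vector fields in $u$, independent of $n$ and $\rho$, by
$$Y_i=\frac{v_r\partial_r}{k_r}-\frac{v_i\partial_i}{k_i}\ \ (i<r),\qquad Y_r=\frac{v_r\partial_r}{k_r},\qquad Y_i=\partial_i\ \ (i>r).$$
Then $\partial/\partial x_i$ equals $\rho LY_i$ for $i<r$ and $\rho Y_i$ otherwise. Each $j\times j$ minor of $\phi'$ therefore has the form $\rho^jL^pM(u(x))$, where $0\le p<r$ and $M$ is a minor of the fixed matrix $(Y_ig_l)_{l,i}$.

Expand each $M\not\equiv0$ as $\sum_\beta v^\beta M_\beta(w)$. Among the indices with $M_\beta\not\equiv0$, a unique index $\beta(M)$ minimizes $\omega\cdot\beta$. Choose $w^0$ so that $M_{\beta(M)}(w^0)\ne0$ for each of these finitely many minors.

For small $\rho$ we have $n^{-2\omega_i}\le|v_i|\le n^{-\omega_i/2}$ on $\Delta$. By Cauchy's estimates, the terms with $|\beta|$ above a fixed large number then sum to $o(|v^{\beta(M)}|)$. After decreasing $\rho$, each of the finitely many other terms with $\beta\ne\beta(M)$ is also $o(|v^{\beta(M)}|)$, and $M_{\beta(M)}(w)$ stays away from zero. Hence
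$$|M(u(x))|\asymp|v^{\beta(M)}|\quad\text{uniformly on }\Delta.$$

Decrease $\rho$ once more, so that $\omega\cdot\beta(M)>\omega\cdot\beta(\tilde M)$ implies $|v^{\beta(M)}|\le n^{-c}|v^{\beta(\tilde M)}|$ on $\Delta$. For two nonzero minors of $\phi'$, the modulus of their ratio is then uniformly at most $n^{-c}$, uniformly at least $n^c$, or uniformly comparable to a fixed power of $L$. For large $n$ we obtain two properties.

- **(P1)** Each minor of $\phi'$ vanishes either everywhere or nowhere on $\Delta$. If minors $N,\tilde N$ satisfy $|N(0)|\le|\tilde N(0)|$, then $|N|\le C|\tilde N|$ on $\Delta$.
- **(P2)** If $r=1$, then $|N(x)|\asymp|N(0)|$ on $\Delta$ for every minor $N$. This holds because $|v(x)|\asymp|v(0)|$.

**Step 3: elimination.** Run Gaussian elimination on the invertible matrix $\phi'(0)$. For (a), permute only the columns, choosing an entry of largest modulus in the current row. For (b), use complete pivoting. Its row permutation determines the ordering of the parameters.

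Write $N(I,J)$ for the minor of the permuted $\phi'$ with rows $I$ and columns $J$. Put $[j]=\{1,\dots,j\}$, $\mu_j=N([j],[j])$ and $\mu_0=1$. By (P1), no $\mu_j$ vanishes on $\Delta$. So $\phi'=BU$ on $\Delta$, with $B$ lower triangular, $U$ unit upper triangular, and
$$B_{lj}=\frac{N([j-1]\cup\{l\},[j])}{\mu_{j-1}},\qquad U_{jl}=\frac{N([j],[j-1]\cup\{l\})}{\mu_j}\qquad(l\ge j).$$
Pivoting gives $|U_{jl}(0)|\le1$. By (P1), $U$ is bounded on $\Delta$, and hence so is $U^{-1}$.

For (a), define the vector fields $Z_j=U^{-1}e_j$.

For (b), let $p_j=B_{jj}(0)$. Complete pivoting gives $|B_{lj}(0)|\le|p_j|$ and $|p_{j+1}|\le2|p_j|$. By (P2), $|B_{lj}|\le C|p_j|$ and $|B_{jj}|\ge c|p_j|$ on $\Delta$. Define $Z_j=(p_j/B_{jj})U^{-1}e_j$. Then
$$(\phi'Z_j)_j=p_j,\qquad\|\phi'Z_j\|\le C|p_j|\quad\text{on }\Delta.\tag{5}$$

In both cases the fields $Z_j$ are holomorphic, bounded by $C$, and real at real points. They satisfy $\det(Z_1,\dots,Z_d)(0)=1$ and $(\phi'Z_j)_l=0$ for $l<j$.

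**Step 4: integration.** Let $\Phi_j^t$ be the flow of $Z_j$ at complex time $t$, and put
$$\eta(y)=\Phi_d^{y_d}\circ\cdots\circ\Phi_1^{y_1}(0).$$
Since the fields are bounded, $\eta$ is holomorphic on a polydisc of fixed radius and takes values in $\frac12\Delta$. It is real at real points, and $\det\eta'(0)=1$. By Cauchy's estimates, $|\det\eta'|\ge1/2$ on $\rho_1\Delta$ for a smaller fixed $\rho_1$. Define the chart $\Psi(y)=\phi(\eta(\rho_1y))$.

The flow $\Phi_j$ preserves $\phi_l$ for $l<j$. So $\Psi_l$ depends only on $y_1,\dots,y_l$. Together with (4), this proves (a).

For (b), put $s_j=\rho_1p_j$, $\theta_0=\Psi(0)$ and
$$G_j=\Psi(y_1,\dots,y_j,0,\dots,0)-\Psi(y_1,\dots,y_{j-1},0,\dots,0).$$
This difference is the integral of $\phi'Z_j$ along $\Phi_j$ for time $\rho_1y_j$. The properties of $G_j$ now follow from (5). Finally, $|p_1|\le C$ because $\phi$ is bounded on $\Delta$, and $\prod_j|p_j|=|\det\phi'(0)|\ge cn^{-\lambda}$ by (4). ∎

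## Appendix C. Proof of Theorem 6

Use the chart of Lemma 5(b). Let $T_D$ denote Taylor truncation at degree $D$ about $0$. For any $y\in\mathbb R^d$ put $r_j=\max_{i\le j}|y_i|$. By Cauchy's estimate on complex lines, the homogeneous part of $G_j$ of degree $p$ has norm at most $C|s_j|r_j^p$. Therefore
$$\begin{aligned}
\|G_j-T_DG_j\|&\le2C|s_j|r_j^{D+1}&&\text{if }r_j\le1/2,\\
\|T_DG_j\|&\le C|s_j|\sum_{p=1}^D2^{-p}(2r_j)^p\le C|s_j|(2r_j)^{D+1}&&\text{if }r_j>1/2.
\end{aligned}$$
The numbers $r_j$ are nondecreasing. Let $J$ be the last index with $r_J\le1/2$, or $J=0$ if there is none. Then
$$\theta_0+\sum_{j\le J}G_j=\Psi(y_1,\dots,y_J,0,\dots,0)\in A_n.$$
Comparing $T_D\Psi(y)$ with this point gives, for every $y\in\mathbb R^d$,
$$\mathrm{dist}(T_D\Psi(y),A_n)\le C\sum_j|s_j|(2r_j)^{D+1}.\tag{6}$$

Let $M=1$ for the uniform base. For the Gaussian base let $M=(\mathbb E\|z\|_\infty^{2D+2})^{1/(2D+2)}\le C\sqrt D$. Define
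$$P(z)=T_D\Psi(y),\qquad y_j=\frac{\mathrm{sign}(s_j)\,t_jz_j}{2M},\qquad t_j=\Big(\frac\delta{|s_j|}\Big)^{\frac1{D+1}}.$$
The component $P_j$ is a polynomial in $z_1,\dots,z_{j-1}$ plus $|s_j|t_jz_j/(2M)$. So $P$ is an additive flow, and (3) gives $\det P'\ge cM^{-d}n^{-\lambda_D}$.

For $i\le j$ we have $|s_j|t_i^{D+1}=\delta|s_j|/|s_i|\le2^d\delta$. Hence (6) yields
$$\mathrm{dist}(P(z),A_n)\le C\delta\,(\|z\|_\infty/M)^{D+1}.$$
The square of the right side has mean at most $C/n$. For the uniform base it is at most $C/n$ pointwise. Lemma 4 completes the proof. ∎

## Appendix D. Proof of Theorem 7

Use the chart of Lemma 5(a), whose construction does not reorder the parameters. Put $\tau=e^{-\lambda-1}/2$. For $D\ge\log n$,
$$\|\Psi-T_D\Psi\|\le C(2\tau)^D\le Cn^{-\lambda-1}\quad\text{on }2\tau\Delta.$$
By Cauchy's estimates, the same bound holds for the first derivatives on $\tau\Delta$, with a different constant.

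On $[-\tau,\tau]^d$ the diagonal derivatives $\partial_j\Psi_j$ are bounded by $C$, and their product has modulus at least $cn^{-\lambda}$. So each has modulus at least $cn^{-\lambda}$, and truncation changes it by a factor $1+O(1/n)$.

After changing the signs of some $z_j$, the map $P(z)=T_D\Psi(\tau z)$ is therefore a triangular flow. On the whole cube it satisfies
$$\det P'\ge cn^{-\lambda}(\log n)^{m-1},\qquad\mathrm{dist}(P(z),A_n)\le C/n.$$
Lemma 4 completes the proof. ∎

## Appendix E. Proof of Theorem 8

In this proof the constants may depend on $D$. In both models $R$ is a submersion along its zero set, which meets the interior of $\Theta$. So $\lambda$ is half the number of components of $R$, as stated.

Put $\xi=n^{-1/2}\sum_iX_i$. The log-likelihood ratio equals $n\|R\|^2/2-\sqrt n\,\xi^TR$, so every $q$ satisfies
$$\mathcal F_n(q)\ge\frac n4\mathbb E_q\|R\|^2+KL(q\|\pi)-\|\xi\|^2.\tag{7}$$

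For a polynomial $Q$, let $[Q]$ be the largest modulus of its coefficients. Among polynomials of bounded degree,
$$\Pr(|Q(z)|\le a)\ge1/4\quad\text{implies}\quad[Q]\le Ca.\tag{8}$$
Otherwise a sequence of normalized polynomials would converge to a nonzero polynomial that vanishes with probability at least $1/4$.

Let $q\in\mathcal P_D$ come from a map $P$, and put $\epsilon^2=\mathbb E_q\|R\|^2$. If $\epsilon=0$ the KL term is infinite, and if $\epsilon>1$ then (7) suffices. So assume $0<\epsilon\le1$. Markov's inequality gives $\Pr(\|R(P(z))\|\le2\epsilon)\ge3/8$. By (8), all coefficients of $R\circ P$ are at most $C\epsilon$ in modulus.

*Model (a).* Let $x=\theta_1$ and $x(z)=P_1(z)$. Since $\Pr(|x(z)|\le1)\ge1/2$, (8) gives $|x(0)|\le C$. Expand $(x(z)-x(0))^{D+1}$ in powers of $x(z)$ and substitute $x(z)^j=P_j-R_j\circ P$ for $j\ge2$. Each $P_j$ has degree at most $D$, so all coefficients of degree above $D$ are $O(\epsilon)$. There are no terms of degree at most $D$, since the polynomial vanishes to order $D+1$ at $0$. Thus $|x(z)-x(0)|^{D+1}\le C\epsilon$ on the unit cube. By equivalence of norms,
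$$[x-x(0)]\le Ct,\qquad t=\epsilon^{1/(D+1)}.$$

*Model (b).* Let $x(z)$ denote the first $k+1$ components of $P$, and put $t=\epsilon^{1/(2D)}$. The polynomial $\|x(z)\|^2-1$ has degree at most $2D$ and coefficients $O(\epsilon)$. So $x(z/t)$ is bounded on the unit cube and has bounded coefficients. Again $[x-x(0)]\le Ct$.

In both cases $\mathbb E_q\|x-x(0)\|^2\le Ct^2$, because conditioning at most doubles this expectation. Define
$$H(\theta)=\|R(\theta)\|^2/\epsilon^2+\|x-x(0)\|^2/t^2.$$
Then $\mathbb E_qH\le C$, and the Gibbs variational inequality gives
$$KL(q\|\pi)\ge-C-\log\int e^{-H}d\pi.$$
In (a), integrating out $\theta_2,\dots,\theta_d$ bounds the integral by $C\epsilon^Dt$. In (b), use polar coordinates for $x$. Each sphere contributes at most $Ct^k$, the radial integral at most $C\epsilon$, and $w$ at most $C\epsilon^{d-k-1}$.

In either case the integral is at most $C\epsilon^{2\Lambda}$, where $\Lambda$ is the coefficient claimed in the theorem. By (7),
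$$\mathcal F_n(q)\ge n\epsilon^2/4-\Lambda\log\epsilon^2-C-\|\xi\|^2\ge\Lambda\log n-C-\|\xi\|^2.$$
The matching upper bound in (a) is Theorem 6. ∎

## Appendix F. Proof of Theorem 9

Put $k=d-1$ and $J_\psi(q)=\frac n4\mathbb E_qR^2+KL(q\|\pi)$. By (7), it suffices to bound $\min_{q\in\mathcal Q}J_\psi(q)$ from below for some $\psi$.

Let $\nu$ be uniform on $[-1,1]^k$, and let $q_x$ be the $x$-marginal of $q$. Let $\tilde\nu$ be the law under which $x\sim\nu$ and $y\mid x\sim N(\psi(x),2/n)$. Data processing and a direct computation give
$$0\le KL(q_x\|\nu)\le KL(q\|\tilde\nu)\le J_\psi(q)-\tfrac12\log n+1.\tag{9}$$

Let $E$ be the least positive integer with $E^k>8k!\,N$, so that $E\le CN^{1/k}$. Put $\Gamma=c_0(\log n)/E$, for a small $c_0$ depending only on $d$. We show that some $\psi$ has
$$\min_{q\in\mathcal Q}J_\psi(q)\ge\tfrac12\log n+\Gamma-2.$$
If $\Gamma<1$, this follows from (9). So assume $E\le c_0\log n$, and suppose the claim fails for every $\psi$.

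Consider the polynomials of degree at most $E$ whose coefficients are multiples of $n^{-1/4}$ in $[0,2^{-d}4^{-E}]$. They belong to $\mathcal H$. Each coefficient has at least $n^{1/8}$ possible values, and there are $\binom{E+k}k>8N$ coefficients. So there are more than $n^N$ such polynomials, and two distinct ones $\psi,\tilde\psi$ violate the claim with the same $q$.

For this $q$ we have $\mathbb E_q(\psi-\tilde\psi)^2\le16(\log n)/n$. The set $B=\{|\psi-\tilde\psi|\le n^{-1/3}\}$ therefore has $q_x(B)\ge1/2$. By (9),
$$\Gamma\ge KL(q_x\|\nu)\ge q_x(B)\log\frac1{\nu(B)}-\log2,$$
so $\nu(B)\ge e^{-2\Gamma}/4$.

The multivariate Remez inequality (Brudnyi and Ganzburg, 1973) states that a polynomial $Q$ of degree at most $E$ satisfies
$$\sup_{[-1,1]^k}|Q|\le\big(4k/\nu(B)\big)^E\sup_B|Q|.$$
Bernstein's growth inequality in each variable, followed by Cauchy's estimate, gives $[Q]\le3^{kE}\sup_{[-1,1]^k}|Q|$. For small $c_0$ we obtain
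$$[\psi-\tilde\psi]\le(16k\,3^k)^E\,n^{2c_0-1/3}<n^{-1/4}.$$
This contradicts the spacing of the coefficients. ∎

## Appendix G. Proof of Corollary 10

Apply Appendix C and Lemma 4 with $D=1$ and the uniform base. This gives an affine map $z\mapsto\bar\theta+Az$ from the cube into $\{\theta\in\Theta:K\le C/n\}$, with $|\det A|\ge cn^{-\lambda_1}$. The $j$-th column of $A$ has norm at most
$$C|s_j|t_j=C\sqrt{\delta|s_j|}\le C\sqrt\delta.$$

Let $J$ be the derivative of $\theta\mapsto f_\theta$ at $\bar\theta$, so that $\mathcal I(\bar\theta)=J^*J$. If $f_0$ is the true regression function, then $K(\theta)=\|f_\theta-f_0\|^2/2$. Taylor's theorem gives
$$\|f_{\bar\theta+u}-f_{\bar\theta}-Ju\|\le C\|u\|^2\quad\text{for }\bar\theta+u\in\Theta.\tag{10}$$
Hence $\|JAz\|\le C\delta$ on the cube. The quadratic form $Q(u)=n\|Ju\|^2+\sqrt n\|u\|^2$ is therefore bounded on $A[-1,1]^d$. So the normalizing constant of $q_{\bar\theta}$ is at least $c|\det A|$, and
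$$KL(q_{\bar\theta}\|\pi)\le\lambda_1\log n+C.$$

By (10), $nK(\bar\theta+u)\le C(1+Q(u)+Q(u)^2)$. Since $\Theta$ is convex, each ray from $\bar\theta$ meets it in an initial segment. Conditioning on the ray shows that, under $q_{\bar\theta}$, the variable $Q$ is stochastically dominated by $\chi^2_d$. Thus $n\mathbb E_{q_{\bar\theta}}K\le C$. The last paragraph of Appendix A shows that the likelihood term is $O_p(1)$, and $\lambda_1=\lambda/2+d/4$. ∎
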